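\documentclass[12pt]{article}
\usepackage{latexsym}
\usepackage{theorem}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{natbib}

\theorembodyfont{\rmfamily}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\la}{\lambda}

\title{Patrol of a Perimeter Against an Attacker\\ Who Can Pause}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Uniformed patrollers pass along a perimeter at long-run rate at most $\la$, and each detects an attack in progress with probability $p$. An attack needs $t$ units of work. We ask what happens if the attacker, who watches the patrollers, may divide this work into at most $k \geq 2$ sessions and hide in between. We prove that no schedule guarantees a detection probability above $\max\{1-e^{-p\la t},\, p\la t/k\}$. Let $h_k$ be the positive root of $h=k(1-e^{-h})$. Poisson dispatching is optimal if $p\la t\le h_k$, and random dispatching on a time grid of spacing $t/k$ is optimal if $h_k/p\le\la t\le k$. These results solve the game for all rates when $p=1$, and for all $p$ when $\la t\le k$. In the solved cases, unless detection is certain, undercover patrollers do strictly better than uniformed ones, in contrast to the game without pauses. For $p=1$ we also solve the game with unlimited sessions, each of which requires a setup time. The upper bounds come from perfect packings of exponentially distributed rods into bins.
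\end{abstract}

\section{Introduction}
\label{sec:introduction}

Many attacks on a perimeter need not be carried out in one stretch. A person who saws through a bar or digs under a fence can stop, hide, and later continue where he left off. How much does this option help him? How should the patrol schedule change in response? We study these questions in the perimeter patrol game of \cite{Lin2022}.

In that game a defender dispatches patrollers at long-run rate $\la$, an attack lasts $t$ consecutive time units, and each passing patroller detects it with probability $p$. Lin finds an optimal schedule and draws two conclusions. The defender loses nothing by letting the attacker see the patrollers, and Poisson dispatching is not optimal. His schedule, however, concentrates all the risk at predictable instants. When $\la t<1$, it sends a patroller with probability $\la t$ at each multiple of $t$. An attacker who may pause once can avoid all these instants, and is never detected.

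To allow pauses, consider the following zero-sum Stackelberg game at one point of the perimeter. The defender commits to a \textit{schedule}, which is the law of an infinite random sequence of arrival times $0\le S_1\le S_2\le\cdots$ such that
\begin{equation}
\liminf_{n\to\infty}\frac{S_n}{n}\ge\frac1\la \qquad\text{almost surely.}
\label{eq:rate}
\end{equation}
The attacker knows this law and observes the arrivals. He works in at most $k$ disjoint \textit{sessions} $(\sigma_i,\tau_i]$ and is safe at all other times. The endpoints are stopping times with respect to the arrivals and his private randomization. Thus he can start just after a patroller passes, but cannot escape one who is already there. As in Lin's model, he must finish by a deterministic time of his own choosing.

Each session begins with a setup time $c\in[0,t)$, during which the attacker is exposed but makes no progress. The attack ends as soon as $\sum_i(\tau_i-\sigma_i-c)^+$ reaches $t-c$, so an attack made in $j$ productive sessions takes $t+(j-1)c$ time units. A strategy specifies such sessions for every possible sequence of arrivals. If $N$ patrollers arrive during the sessions, the detection probability is $1-E[(1-p)^N]$, where $p\in(0,1]$. The value of the game is the supremum over schedules of the infimum of this probability over attacker strategies. Our main case has $c=0$ and finite $k\ge2$. We denote that game by $\Gamma_k(\la,t,p)$ and its value by $V_k(\la,t,p)$. Lin's game is the case $k=1$.

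Two schedules suggest themselves for $\Gamma_k(\la,t,p)$. A Poisson process makes timing useless. A time grid of spacing $t/k$ is fine enough that some session must cover a grid point. One might expect a compromise between the two to be better than either. With perfect detection it never is, for we show that
\[
V_k(\la,t,1)=\max\left\{1-e^{-\la t},\ \min\left\{\frac{\la t}{k},\,1\right\}\right\}.
\]
For every $p$, a single pause makes Poisson dispatching exactly optimal whenever $p\la t\le1.59$, and the uniform then has a strictly positive cost. Both of Lin's conclusions therefore depend on the attack being uninterrupted. Our solution for $p<1$ leaves out a range of high patrol rates, where we determine the value only to within $e^{-k}$.

Game models of patrol usually treat an attack as one interval of time. This is so in the graph patrolling game of \cite{Alpern2011} and in its extensions to random attack times \citep{Lin2013} and imperfect detection \citep{Lin2014}. It is also so in the models of \cite{Basilico2012} and \cite{Alpern2022}, where the attacker can observe the patroller. \cite{Kempe2018} and \cite{Yang2024} let the attacker choose the length of the interval, and \cite{DeNittis2018} let him launch several attacks. We know of no earlier solution of a patrol game in which the work of one attack accumulates over separate sessions.

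Our method comes from bin packing. \cite{Chung2006} introduce the problem in which items may be cut but each bin holds a limited number of pieces, and \cite{Epstein2012} give approximation schemes for it. We need an exact solution for exponentially distributed items. Without cuts or a limit on pieces, items with a decreasing density are known to pack with negligible waste \citep{Karmarkar1982,Loulou1984}. To control the number of pieces we use the joint mixability theorem of \cite{Wang2016}.

Section~\ref{sec:location} analyzes $\Gamma_k(\la,t,p)$, and Section~\ref{sec:perimeter} carries the results over to the whole perimeter. Section~\ref{sec:setup} treats setup times. Section~\ref{sec:concluding} concludes.

\section{Patrol Game at One Location}
\label{sec:location}

Section~\ref{sec:visible} proves the main theorem, and Section~\ref{sec:invisible} compares it with the game in which the attacker cannot see the patrollers. For $k\ge2$, write $h_k$ for the unique positive solution of
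\[
h=k(1-e^{-h}).
\]
The sequence $h_k$ increases, with $h_2\approx1.5936$, $h_3\approx2.8214$, and $h_4\approx3.9207$. By concavity, a positive $h$ satisfies $1-e^{-h}\ge h/k$ if and only if $h\le h_k$.

\subsection{Visible Patrollers}
\label{sec:visible}

Suppose for now that $p=1$, and measure time by the accumulated hazard of the next arrival. On this scale each gap between patrollers is a \textit{rod} whose length is exponential with mean 1. An attacker who wants to survive with probability $e^{-h}$ can afford $k$ pieces of rod with total length $h$, which we regard as a \textit{bin}. If all the rods can be cut up and packed into full bins, then there are $1/h$ bins per rod, so an average bin holds at least $h/\la$ units of real time. Some bin then holds enough time for an attack, provided that $h/\la>t$. The next two lemmas make this argument precise.

Fix $h>0$, and let $Y$ be exponential with mean 1. A \textit{cutting rule} divides a rod of length $Y$, possibly at random, into pieces with lengths in $[0,h]$, with a finite expected number of pieces. Write $\nu(B)$ for the expected number of pieces with length in $B$. A \textit{filling} is a random finite list $(Z_1,\ldots,Z_J)$ of nonnegative numbers with sum $h$. A cutting rule and a filling form a \textit{perfect packing with bin size $h$} if
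\begin{equation}
\int f\,d\nu=\frac1h\,E\left[\sum_{i=1}^Jf(Z_i)\right]
\label{eq:packing}
\end{equation}
for every bounded measurable function $f$.

A rod needs at least $\lceil Y/h\rceil$ pieces, and $E[\lceil Y/h\rceil]=1/(1-e^{-h})$. Taking $f=1$ in \eqref{eq:packing}, we see that $J\le k$ is possible only if $h\le h_k$. This count is the only obstruction.

\begin{lemma}
\label{le:packing}
If $k\ge2$ and $0<h\le h_k$, then there is a perfect packing with bin size $h$ and $J=k$.
\end{lemma}
\textit{Proof.}
We use the following theorem of \cite{Wang2016}, also stated in \citet[Section 2.2]{Wang2015}. Finitely many distributions with nonincreasing densities on their supports $[0,b_i]$, and with means $\mu_i$, can be coupled to have a constant sum if and only if
\[
\max_ib_i\le\sum_i\mu_i\le\sum_ib_i-\max_ib_i .
\]
A nonincreasing density has $b_i\ge2\mu_i$, so the theorem has this consequence.
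\begin{quote}
$(*)$ Distributions with nonincreasing densities on $[0,h]$ whose means add up to $h$ can be coupled so that their sum is always $h$.
\end{quote}

First take $h=h_k$, and write $x=e^{-h}$ and $v=1-x=h/k$. Say that a rod has class $d$ if $\lceil Y/h\rceil=d$, which happens with probability $w_d=vx^{d-1}$. The remainder $R=Y-(d-1)h$ is independent of the class and has density $e^{-y}/v$ on $(0,h]$. The mean class is $1/v$, so
\[
E[h-R]=h/v-1=k-1.
\]

We leave the rods of class 1 uncut. They supply pieces with intensity $e^{-y}$ on $(0,h]$. Each rod of class $d\ge2$ will share $d$ bins with $d(k-1)$ of these short rods, which we call its \textit{companions}. Let
\[
\phi_d(y)=\frac{2d}{3}\left(1-\frac{d\,y}{3}\right)^+ .
\]
This is a nonincreasing probability density with mean $1/d$, and its support $[0,3/d]$ lies in $[0,h]$ because $h>3/2$. By $(*)$, we can couple $R$ with $d(k-1)$ companion lengths, each having density $\phi_d$, so that the companion lengths add up to $h-R$. Divide the companions into $d$ groups of $k-1$, with total lengths $L_1,\ldots,L_d$, and cut the rod into pieces of lengths $h-L_1,\ldots,h-L_d$. These lengths lie in $[0,h]$ and add up to $dh-(h-R)=Y$. Each piece, together with its group, fills a bin with exactly $k$ pieces.

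The short rods that are not used as companions have intensity
\[
g(y)=e^{-y}-\sum_{d\ge2}d(k-1)w_d\,\phi_d(y),\qquad 0\le y\le h.
\]
We need this intensity to be nonnegative, and we need to pack it. We have
\begin{align*}
\int_0^h g(y)\,dy&=v-(k-1)\left(\frac1v-v\right)=kv-\frac{k-1}{v},\\
\int_0^h y\,g(y)\,dy&=v(h-k+1)-(k-1)x=hv-(k-1).
\end{align*}
Because $h=kv$, it follows that
\begin{equation}
\int_0^h\left(y-\frac hk\right)g(y)\,dy=0.
\label{eq:balance}
\end{equation}
The $d$th term subtracted in the definition of $g$ is continuous, vanishes beyond $3/d$, and has slope $-\beta_d$ on $(0,3/d)$, where
\[
\beta_d=\tfrac29\,d^3(k-1)\,v\,x^{d-1}.
\]
Consider two cases.

\begin{enumerate}
\item
$k\ge3$.

Since $h>2.82$, we have $x<0.06$. We also have $(k-1)x<0.12$. This is immediate for $k=3$, while for $k\ge4$ we have $h>3.9$ and $kx=h/(e^h-1)<0.09$. Hence $\beta_2<0.214<e^{-3/2}$. In addition, $\beta_{d+1}/\beta_d\le27x/8<0.21$ for $d \geq 2$, so $\sum_{d\ge2}\beta_d<0.28<e^{-1}$.

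Almost everywhere,
\[
g'(y)=-e^{-y}+\sum_{2\le d<3/y}\beta_d .
\]
The sum is empty for $y>3/2$, equals $\beta_2$ for $1<y<3/2$, and is less than $e^{-1}$ for $y<1$. Therefore $g$ decreases, and $g\ge g(h)=x>0$. By \eqref{eq:balance}, the probability density proportional to $g$ has mean $h/k$. Applying $(*)$ to $k$ copies of this density packs the remaining rods into full bins, $k$ to a bin.

\item
$k=2$.

Two rods fill a bin only if their lengths are $y$ and $h-y$, so the remaining intensity must be symmetric about $h/2$. We arrange this by replacing $\phi_2$. Here $1.593<h<1.594$ and $0.203<x<0.204$. Let $\tilde g=g+2w_2\phi_2$ be the intensity left after serving the classes $d\ge3$. The identity $\sum_{d\ge1}d^3x^{d-1}=(1+4x+x^2)/(1-x)^4$, evaluated at $0.204$, gives $\sum_{d\ge3}d^3x^{d-1}<2$. Thus $\sum_{d\ge3}\beta_d<0.356<e^{-1}$. It follows as before that $\tilde g$ is positive and decreasing, and $\tilde g(y)=e^{-y}$ on $[1,h]$. Its mass is $m+hx$, where $m=2v-1/v\in(0.335,0.340)$ and $hx=2w_2<0.326$.

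Define
\[
g_1(y)=\tilde g(y)-x,\qquad g_2(y)=\big(\tilde g(y)-\tilde g(h-y)\big)^+ .
\]
Each $g_i$ is nonnegative and nonincreasing, and each $\tilde g-g_i$ is nonnegative and symmetric about $h/2$. The mass of $g_1$ is $m>2w_2$. The mass of $\tilde g-g_2$ is
\[
2\int_{h/2}^h\tilde g(y)\,dy\ge2\left[\left(1-\frac h2\right)e^{-1}+e^{-1}-x\right]>0.47>m,
\]
so the mass of $g_2$ is less than $2w_2$. Some convex combination $g_0$ of $g_1$ and $g_2$ therefore has mass exactly $2w_2$.

The symmetric function $\tilde g-g_0$ satisfies \eqref{eq:balance} in place of $g=\tilde g-2w_2\phi_2$. Subtracting the two identities shows that the nonincreasing probability density $g_0/(2w_2)$ has the same mean as $\phi_2$. We may therefore use it for the companions of class 2. The remaining intensity is then $\tilde g-g_0$, which we pack by pairing $y$ with $h-y$.
\end{enumerate}

In either case we have constructed a finite measure on full bins of $k$ pieces whose contents have total intensity $\nu$. Since $\int y\,\nu(dy)=1$, this measure has mass $1/h$, and normalizing it gives the required filling.

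Finally, suppose that $h=\theta h_k$ with $\theta<1$. A rod is distributed as the sum of a geometric number, with mean $1/\theta$, of independent copies of $\theta Y$. Cut it into these copies, and apply to each the rule for $h_k$ scaled by $\theta$. The filling $(\theta Z_1,\ldots,\theta Z_k)$ then satisfies \eqref{eq:packing}.
\hfill $\Box$

\bigskip

The next lemma turns a packing into an attack. Because the schedule need not be stationary or have independent gaps, the attacker has to learn by observation which session lengths to use. We allow a setup time, and $k=\infty$, for use in Section~\ref{sec:setup}.

\begin{lemma}
\label{le:attack}
Consider the game with $p=1$, setup time $c\in[0,t)$, and at most $k\le\infty$ sessions. Suppose that a perfect packing with bin size $h$ has $J\le k$ and
\begin{equation}
t+(E[J]-1)\,c<h/\la .
\label{eq:room}
\end{equation}
Then the value of the game is at most $1-e^{-h}$.
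\end{lemma}
\textit{Proof.}
Fix a schedule and set $S_0=0$. For $n\ge0$ define
\[
\bar F_n(u)=P\{S_{n+1}-S_n>u\mid S_1,\ldots,S_n\},\qquad
Q_n(y)=\min\{u\ge0:\bar F_n(u)\le e^{-y}\},
\]
using regular conditional distributions. Without changing the law of the arrivals, we may generate them by $S_{n+1}=S_n+Q_n(Y_n)$, where $Y_0,Y_1,\ldots$ are independent exponentials with mean 1. Let $\mathcal F_s$ be the history of arrivals through time $s$. The conditional probability, given $\mathcal F_s$, that no patroller arrives in $(s,s+u]$ is
\[
\psi_s(u)=\frac{\bar F_n(s-S_n+u)}{\bar F_n(s-S_n)}\qquad\text{when }S_n\le s<S_{n+1}.
\]
This expression is right-continuous in $s$. For $u, y \geq 0$, define the random functions
\[
H(u)=\liminf_{s\to\infty}\,\big(-\log\psi_s(u)\big),\qquad a(y)=\sup\{u\ge0:H(u)\le y\}.
\]
The function $H$ is nondecreasing, has $H(0)=0$, and is unchanged if $s$ is restricted to rational values. The function $a$ is nondecreasing and right-continuous. Informally, $a(y)$ is the longest session that keeps becoming available at hazard $y$.

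\medskip
\noindent\textit{Step 1: Almost surely, either $a(h)=\infty$ or $\int a\,d\nu\ge1/\la$.}

Cut each interval $[0,Y_n]$ into consecutive pieces, using independent applications of the cutting rule. For a positive integer $m$, let $\lceil y\rceil_m$ denote $y$ rounded up to a multiple of $h/m$. By the strong law of large numbers, the average number of pieces per rod with each rounded length converges to its expectation, almost surely and for all $m$ simultaneously. Fix a sample path with this property on which \eqref{eq:rate} holds and $a(h)<\infty$.

Fix $m$ and $\eta>0$. Let $y\in[0,h]$ be a multiple of $h/m$, and put $u=a(y)+\eta$. Then $H(u)>y$, so $\psi_s(u)<e^{-y}$ for all large $s$. Suppose that a piece $[z,z']$ of $[0,Y_n]$ has $z'-z\le y$ and $Q_n(z')-Q_n(z)>u$. The time $s=S_n+Q_n(z)$ then lies in $[S_n,S_{n+1})$, and the definition of $Q_n$ gives
\[
\psi_s(u)=\frac{\bar F_n(Q_n(z)+u)}{\bar F_n(Q_n(z))}>\frac{e^{-z'}}{e^{-z}}\ge e^{-y}.
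\]
Since $S_n\to\infty$, this happens for only finitely many $n$. There are finitely many choices of $y$, and $Q_n(0)=0$, so for all large $n$,
\[
S_{n+1}-S_n=\sum_{[z,z']}\big(Q_n(z')-Q_n(z)\big)\le\sum_{[z,z']}\big(a(\lceil z'-z\rceil_m)+\eta\big),
\]
where the sums run over the pieces of $[0,Y_n]$. Averaging over $n$ and using \eqref{eq:rate}, we obtain
\[
\frac1\la\le\int\big(a(\lceil y\rceil_m)+\eta\big)\,\nu(dy).
\]
Let $\eta\to0$ and $m\to\infty$. The claim follows from right-continuity and bounded convergence.

\medskip
\noindent\textit{Step 2: Almost surely, there is a good plan.}

Fix $\epsilon>0$. A \textit{plan} is a finite list of at most $k$ rational pairs $(u_i,y_i)$ with
\[
u_i>c,\qquad y_i>0,\qquad\sum_i(u_i-c)\ge t-c,\qquad\sum_iy_i\le h+\epsilon .
\]
It is \textit{good} on a sample path if $H(u_i)<y_i$ for all $i$. If $a(h)=\infty$, then $H\le h$ everywhere, so there is a good plan with one pair. Otherwise, hold the function $a$ fixed and take expectations over the filling only. Step~1, \eqref{eq:packing}, and \eqref{eq:room} give
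\[
E\left[\sum_{i=1}^J\big(a(Z_i)-c\big)\right]\ge\frac h\la-c\,E[J]>t-c.
\]
Hence some $z_1,\ldots,z_j$, with $j\le k$ and sum $h$, satisfy $\sum_i(a(z_i)-c)>t-c$. Discard the indices with $a(z_i)\le c$. For the others, choose a rational $u_i$ slightly below $a(z_i)$ and a rational $y_i$ slightly above $z_i$. Since $H(u_i)\le z_i<y_i$, this is a good plan.

\medskip
\noindent\textit{Step 3: The attacker can find and execute a good plan.}

There are countably many plans. The first good one in a fixed enumeration is a measurable function of the whole sequence of arrivals. By L\'evy's zero--one law, there are a deterministic time $s_0$ and an $\mathcal F_{s_0}$-measurable plan $\Pi=((u_i,y_i))_i$, taking finitely many values, that is good with probability at least $1-\epsilon$. Let $j^*$ bound its number of pairs, and let $u^*$ bound its session lengths.

Call a time $s$ \textit{favorable} for session $i$ if $\psi_s(u_i)>e^{-y_i}$. When $\Pi$ is good, each of its sessions has arbitrarily late favorable rational times. We can therefore choose, one after another, nonempty finite deterministic sets of rational times $T_1,\ldots,T_{j^*}$ with
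\[
\min T_1>s_0,\qquad\min T_{i+1}>\max T_i+u^*,
\]
such that, with probability at least $1-2\epsilon$, every session $i$ of $\Pi$ has a favorable time in $T_i$.

The attacker starts session $i$ at the first favorable time in $T_i$, or at $\max T_i$ if there is none. He works for $u_i$ time units, stopping early if the attack is complete. This strategy finishes by a deterministic time. Let $C_i$ be the event that $T_i$ has no favorable time or that session $i$ meets no patroller. If $\Pi$ has fewer than $i$ pairs, let $C_i$ be the sure event and put $y_i=0$. Conditioning on the first favorable time gives
\[
P\{C_i\mid\mathcal F_{\min T_i}\}\ge e^{-y_i}.
\]
The events $C_1,\ldots,C_{i-1}$ are determined by time $\min T_i$, and all the $y_i$ are determined by time $s_0$. Successive conditioning thus yields $P\{\bigcap_iC_i\}\ge e^{-h-\epsilon}$. The attack meets no patroller with probability at least $e^{-h-\epsilon}-2\epsilon$, and $\epsilon$ is arbitrary.
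\hfill $\Box$

\bigskip

Two comparisons extend this bound to imperfect detection.

\begin{lemma}
\label{le:thinning}
For $0<\theta\le1$,
\[
\theta\,V_k(\la,t,p)\le V_k(\la,t,\theta p)\le V_k(\theta p\la,t,1).
\]
\end{lemma}
\textit{Proof.}
The function $1-(1-p)^N$ is concave in $p$ and vanishes at $p=0$. Replacing $p$ by $\theta p$ therefore leaves at least a fraction $\theta$ of the payoff of every pair of strategies, which proves the first inequality.

For the second, fix a schedule and mark each patroller independently with probability $\theta p$. The marked patrollers satisfy \eqref{eq:rate} with rate $\theta p\la$. Take any strategy for an attacker who sees only the marked patrollers and is detected by each of them with certainty. The real attacker imitates this strategy as follows. When a patroller passes while he is hiding, he decides the mark by a private coin. When one passes during a session, he treats the patroller as unmarked.

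Whether he is exposed at an arrival is determined before that arrival. We can therefore use a single coin for each patroller, which serves as the private coin if he is hiding and as the detection outcome if he is exposed. Under this coupling the two attackers act identically until the first detection, so their detection probabilities are equal.
\hfill $\Box$

\begin{theorem}
\label{th:main}
For $k\ge2$ and all $\la$, $t$, and $p$,
\begin{equation}
1-e^{-p\la t}\le V_k(\la,t,p)\le\max\left\{1-e^{-p\la t},\ \frac{p\la t}{k}\right\}.
\label{eq:bounds}
\end{equation}
The value and an optimal schedule are as follows in three cases.
\begin{enumerate}
\item
If $p\la t\le h_k$, then the value is $1-e^{-p\la t}$, and a Poisson process with rate $\la$ is optimal.
\item
If $p\la t\ge h_k$ and $\la t\le k$, then the value is $p\la t/k$. It is optimal to send a patroller at each time $jt/k$, for $j=1,2,\ldots$, independently with probability $\la t/k$.
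\item
If $p=1$ and $\la t\ge k$, then the value is 1, and it is optimal to send a patroller at every time $jt/k$.
\end{enumerate}
\end{theorem}
\textit{Proof.}
We begin with the upper bound. Suppose that $\theta\in(0,1]$ satisfies $\theta p\la t<h_k$. For every $h\in(\theta p\la t,h_k]$, Lemmas~\ref{le:packing} and~\ref{le:attack} give $V_k(\theta p\la,t,1)\le1-e^{-h}$. Letting $h$ decrease and using Lemma~\ref{le:thinning}, we obtain
\[
\theta\,V_k(\la,t,p)\le1-e^{-\theta p\la t}.
\]
If $p\la t<h_k$, take $\theta=1$. Otherwise let $\theta$ increase to $h_k/(p\la t)$, which gives
\[
V_k(\la,t,p)\le p\la t\,\frac{1-e^{-h_k}}{h_k}=\frac{p\la t}{k}.
\]

Next, let the patrollers form a Poisson process with rate $\la$. For any attacker strategy, write $N_s$ for the number of patrollers met, and $W_s$ for the time worked, by time $s$. Because the sessions form a predictable set, $(1-p)^{N_s}e^{p\la W_s}$ is a bounded martingale: during a session it grows at relative rate $p\la$, and it loses a fraction $p$ at each arrival. At the end of the attack $W_s=t$, so $E[(1-p)^N]=e^{-p\la t}$. This completes the proof of \eqref{eq:bounds} and of case~1.

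For case~2, observe that some session has length at least $t/k$ and hence covers a grid point. Whether a given grid point is the first one covered depends only on the earlier history. A patroller is thus present at the first covered point with probability $\la t/k$, so the detection probability is at least $p\la t/k$. This matches the upper bound. The same argument, with every grid point occupied, proves case~3.
\hfill $\Box$

\bigskip

Theorem~\ref{th:main} can also be read as a staffing rule. For any target detection probability $0<v\le\max\{p,h_k/k\}$, the least patrol rate that guarantees $v$ is
\[
\frac{\min\{-\log(1-v),\ kv\}}{pt}.
\]
Whatever the value of $p$, this covers all targets up to $0.79$ if the attacker can pause once, $0.94$ if he can pause twice, and $0.98$ if he can pause three times.

The theorem does not give the exact value when $p<1$ and $\la t>\max\{k,h_k/p\}$. Poisson dispatching is nevertheless always within $e^{-k}$ of optimal. Indeed, the convex function $z/k-1+e^{-z}$ is at most $e^{-k}$ on $[h_k,k]$, and for $z=p\la t>k$ the Poisson process misses an attack with probability below $e^{-k}$.

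For $p\la t>k$, the defender can improve on the Poisson process by inserting a short dead time after each patroller. Delayed exponential schedules of this kind are used by \cite{vanDijk2013} in a different timing game.

\begin{theorem}
\label{th:dead}
If $p\la t>k$, then $V_k(\la,t,p)>1-e^{-p\la t}$.
\end{theorem}
\textit{Proof.}
Let the gaps be independent, each equal to a small constant $\delta$ plus an exponential time with rate $\alpha=\la/(1-\la\delta)$. The mean gap is $1/\la$. By the implicit function theorem, the equation $\gamma=\alpha\,(1-(1-p)e^{\gamma\delta})$ has a solution
\[
\gamma=p\la+p^2\la^2\delta+O(\delta^2).
\]
Let $D_s\in[0,\delta]$ be the dead time remaining at time $s$, and let $N(\sigma,s]$ count the arrivals in $(\sigma,s]$. From any stopping time $\sigma$ onward,
\[
(1-p)^{N(\sigma,s]}\,e^{\gamma(s-\sigma+D_s)}
\]
is a martingale. It is constant during dead time, and otherwise its relative drift is $\gamma+\alpha((1-p)e^{\gamma\delta}-1)=0$. Consequently, for each session $(\sigma,\tau]$, the conditional expectation of $(1-p)^{N(\sigma,\tau]}e^{\gamma(\tau-\sigma)}$ given the history at $\sigma$ is at most $e^{\gamma\delta}$. Applying this to at most $k$ sessions with total length $t$ gives $E[(1-p)^N]\le e^{-\gamma(t-k\delta)}$. Finally,
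\[
\gamma(t-k\delta)=p\la t+p\la(p\la t-k)\delta+O(\delta^2),
\]
which exceeds $p\la t$ for small $\delta>0$.
\hfill $\Box$

\bigskip

For every $p$, then, Poisson dispatching is optimal when $p\la t\le h_k$ and is not optimal when $p\la t>k$. The interval in between has length $ke^{-h_k}$, which is exponentially small in $k$.

\subsection{Invisible Patrollers}
\label{sec:invisible}

If the patrollers are undercover, the attacker must choose his sessions independently of the arrivals. \cite{Lin2022} shows that this restriction leaves the value unchanged when $k=1$. One pause is enough to break the equality.

\begin{theorem}
\label{th:invisible}
Let $k\ge2$. In cases~1 and~2 of Theorem~\ref{th:main}, if $V_k(\la,t,p)<1$, then the game with invisible patrollers has a value strictly greater than $V_k(\la,t,p)$.
\end{theorem}
\textit{Proof.}
It suffices to give bounds that hold uniformly over deterministic choices of sessions.

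In case~1, divide time into cells of length $1/\la$, and place one patroller uniformly in each cell, independently. Let $f_j$ be the fraction of cell $j$ covered by the sessions. Then $\sum_jf_j=\la t$, and at most $\la t+2k$ of the $f_j$ are positive. By the inequality $1-z\le e^{-z-z^2/2}$ on $[0,1]$ and the Cauchy--Schwarz inequality, the attack escapes detection with probability
\[
\prod_j(1-pf_j)\le\exp\left(-p\la t-\frac{(p\la t)^2}{2(\la t+2k)}\right)<e^{-p\la t}.
\]

In case~2, use the grid schedule with its first point uniformly distributed over $(0,t/k]$. The number $L$ of grid points covered now has mean $k$. If the sessions have lengths $u_i$, then $1\le L\le\sum_i\lceil ku_i/t\rceil\le2k-1$. It follows that $P\{L\ge2\}\ge1/2$. With $r=p\la t/k<1$, the detection probability is
\[
1-E[(1-r)^L]\ge r+\tfrac12\,r(1-r)>r,
\]
which completes the proof.
\hfill $\Box$

\section{Patrol Game on a Perimeter}
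\label{sec:perimeter}

Now let the patrollers leave a base on the perimeter at times satisfying \eqref{eq:rate}. Each makes one circuit without turning around, in a direction and at speeds chosen by the defender. The attacker selects one point, observes the patrollers there, and carries out all his sessions there. As in \cite{Lin2022}, he may not start before there has been time for a full circuit.

Lin's reduction to one location applies unchanged. At any point, the $n$th pass occurs no earlier than the $n$th departure, so the passing times satisfy \eqref{eq:rate}, and the defender cannot guarantee more than $V_k(\la,t,p)$. Conversely, if all patrollers share one direction and one constant speed, then every point sees a delayed copy of the departure process. This gives the following result.

\begin{theorem}
\label{th:perimeter}
Consider the game on the perimeter with at most $k\ge2$ sessions and no setup time. Its value satisfies \eqref{eq:bounds}. In each of the three cases of Theorem~\ref{th:main}, the value is the one stated there, and it is optimal to dispatch patrollers by the corresponding schedule, with a common direction and constant speed.
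\end{theorem}

\section{A Game with Setup Times}
\label{sec:setup}

In some applications the attacker can pause as often as he likes, but each return costs him time in the open, for example to approach the fence and position his tools. We model this by taking $k=\infty$ and allowing $c>0$. With perfect detection, the optimal schedule now combines features of the Poisson process and the grid.

\begin{theorem}
\label{th:setup}
Consider the game at one location with $p=1$, setup time $c\in[0,t)$, and any finite number of sessions. If $\la c\ge1$, then the value is 1. If $\la c<1$, then the value is $1-e^{-h}$, where $h$ is the unique positive solution of
\begin{equation}
\frac{t-c}{h}+\frac{c}{1-e^{-h}}=\frac1\la .
\label{eq:setup}
\end{equation}
In the latter case the following schedule is optimal. Starting at time 0, and afresh after each patroller, alternate between an \textit{off} period of length $c$ and an \textit{on} period of length $t-c$. Send the next patroller with hazard rate $h/(t-c)$ during on periods and 0 during off periods.
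\end{theorem}
\textit{Proof.}
If $\la c\ge1$, then patrollers spaced $1/\la$ apart meet every session longer than $c$, so the value is 1. Suppose that $\la c<1$. The left side of \eqref{eq:setup} decreases continuously and strictly from $\infty$ to $c$, so the solution exists and is unique.

In one gap of the proposed schedule, the total on time is exponential with mean $(t-c)/h$, and the number of off periods is geometric with mean $1/(1-e^{-h})$. By \eqref{eq:setup} the mean gap is $1/\la$, so the schedule is feasible.

Every session has length $u\le t$. If it meets no patroller, then it lies within a pattern of period $t$, and so contains at least $(u-c)^+$ units of on time. An undetected attack therefore includes at least $t-c$ units of on time. Write $W_s$ for the on time spent in sessions by time $s$. As in the proof of Theorem~\ref{th:main}, the process
\[
\mathbf 1\{\text{no detection by time }s\}\,\exp\left(\frac{h\,W_s}{t-c}\right)
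\]
is a bounded martingale with initial value 1. Its final value is at least $e^h$ if the attack succeeds, so the attack succeeds with probability at most $e^{-h}$.

For the upper bound, fix $b>h$. We construct a perfect packing with bin size $b$. Cut each rod into $\lceil Y/b\rceil-1$ pieces of length $b$ and one remainder. The expected number of full pieces is $e^{-b}/(1-e^{-b})$, and the remainder has density $e^{-y}/(1-e^{-b})$ on $(0,b]$. Hence
\[
\int f\,d\nu=\frac{E[f(\min\{Y,b\})]}{1-e^{-b}}.
\]
For the filling, take a Poisson process with rate 1 on a circle of circumference $b$, conditioned to be nonempty, and let $Z_1,\ldots,Z_J$ be the lengths of the arcs between consecutive points. Before conditioning, the expected number of points is $b$, and the arc following a typical point is distributed as $\min\{Y,b\}$. Therefore
\[
E\left[\sum_{i=1}^Jf(Z_i)\right]=\frac{b\,E[f(\min\{Y,b\})]}{1-e^{-b}},
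\]
which proves \eqref{eq:packing} and shows that $E[J]=b/(1-e^{-b})$. Because $b>h$,
\[
t+(E[J]-1)c=b\left(\frac{t-c}{b}+\frac{c}{1-e^{-b}}\right)<\frac b\la .
\]
By Lemma~\ref{le:attack}, the value is at most $1-e^{-b}$. Letting $b$ decrease to $h$ completes the proof.
\hfill $\Box$

\bigskip

At $c=0$ this schedule is the Poisson process. If $\la t<1$ and $c$ increases to $t$, then the on periods shrink to instants, and we recover Lin's schedule and his value $\la t$. For $0<c<\min\{t,1/\la\}$, equation~\eqref{eq:setup} and the inequality $1-e^{-h}<h$ place the value strictly between $1-e^{-\la t}$ and $\min\{\la t,1\}$. In particular, when $\la t\le1$, the option to pause helps the attacker even if a restart costs almost as much as the whole attack.

\section{Concluding Remarks}
\label{sec:concluding}

The choice of a patrol schedule depends on whether partial work on an attack can be saved. If it can be saved at no cost and $p\la t\le h_2$, then the Poisson process is optimal for every $k\ge2$. This is convenient in practice, since the defender can run it without knowing $t$, $p$, or $k$. The upper bounds also hold if each pause must last some minimum time, because the sets $T_i$ in Lemma~\ref{le:attack} can be placed as far apart as desired.

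The exact value of $\Gamma_k(\la,t,p)$ remains open when $p<1$ and $\la t>\max\{k,h_k/p\}$. So do the value with invisible patrollers and the value with setup times and imperfect detection. We have also assumed that unfinished work goes unnoticed. If a patroller can spot a half-cut fence, then waiting between sessions becomes costly, and the attacker must weigh that cost against the benefit of a safer moment.

\begin{thebibliography}{99}

\bibitem[Alpern et~al.(2022)]{Alpern2022}
Alpern, S., Chleboun, P., Katsikas, S., and Lin, K.~Y. (2022).
Adversarial patrolling in a uniform.
\textit{Operations Research}, 70(1):129--140.

\bibitem[Alpern et~al.(2011)]{Alpern2011}
Alpern, S., Morton, A., and Papadaki, K. (2011).
Patrolling games.
\textit{Operations Research}, 59(5):1246--1257.

\bibitem[Basilico et~al.(2012)]{Basilico2012}
Basilico, N., Gatti, N., and Amigoni, F. (2012).
Patrolling security games: Definition and algorithms for solving large instances with single patroller and single intruder.
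\textit{Artificial Intelligence}, 184:78--123.

\bibitem[Chung et~al.(2006)]{Chung2006}
Chung, F., Graham, R., Mao, J., and Varghese, G. (2006).
Parallelism versus memory allocation in pipelined router forwarding engines.
\textit{Theory of Computing Systems}, 39(6):829--849.

\bibitem[De~Nittis and Gatti(2018)]{DeNittis2018}
De~Nittis, G. and Gatti, N. (2018).
Facing multiple attacks in adversarial patrolling games with alarmed targets.
arXiv:1806.07111.

\bibitem[Epstein et~al.(2012)]{Epstein2012}
Epstein, L., Levin, A., and van Stee, R. (2012).
Approximation schemes for packing splittable items with cardinality constraints.
\textit{Algorithmica}, 62:102--129.

\bibitem[Karmarkar(1982)]{Karmarkar1982}
Karmarkar, N. (1982).
Probabilistic analysis of some bin-packing problems.
In \textit{Proceedings of the 23rd Annual Symposium on Foundations of Computer Science}, pages 107--111.

\bibitem[Kempe et~al.(2018)]{Kempe2018}
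Kempe, D., Schulman, L.~J., and Tamuz, O. (2018).
Quasi-regular sequences and optimal schedules for security games.
In \textit{Proceedings of the 29th ACM-SIAM Symposium on Discrete Algorithms}. arXiv:1611.07169.

\bibitem[Lin(2022)]{Lin2022}
Lin, K.~Y. (2022).
Optimal patrol of a perimeter.
\textit{Operations Research}, doi:10.1287/opre.2021.2117. arXiv:1905.03600.

\bibitem[Lin et~al.(2013)]{Lin2013}
Lin, K.~Y., Atkinson, M.~P., Chung, T.~H., and Glazebrook, K.~D. (2013).
A graph patrol problem with random attack times.
\textit{Operations Research}, 61(3):694--710.

\bibitem[Lin et~al.(2014)]{Lin2014}
Lin, K.~Y., Atkinson, M.~P., and Glazebrook, K.~D. (2014).
Optimal patrol to uncover threats in time when detection is imperfect.
\textit{Naval Research Logistics}, 61(8):557--576.

\bibitem[Loulou(1984)]{Loulou1984}
Loulou, R. (1984).
Probabilistic behaviour of optimal bin-packing solutions.
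\textit{Operations Research Letters}, 3(3):129--135.

\bibitem[van Dijk et~al.(2013)]{vanDijk2013}
van Dijk, M., Juels, A., Oprea, A., and Rivest, R.~L. (2013).
FlipIt: The game of ``stealthy takeover''.
\textit{Journal of Cryptology}, 26(4):655--713.

\bibitem[Wang and Wang(2016)]{Wang2016}
Wang, B. and Wang, R. (2016).
Joint mixability.
\textit{Mathematics of Operations Research}, 41(3):808--826.

\bibitem[Wang(2015)]{Wang2015}
Wang, R. (2015).
Current open questions in complete mixability.
\textit{Probability Surveys}, 12:13--32. arXiv:1411.6190.

\bibitem[Yang et~al.(2024)]{Yang2024}
Yang, H.-T., Weng, T.-K., Chang, T.-Y., Liu, K.~S., Lin, S., Gao, J., and Tsai, S.-Y. (2024).
Patrol security game: Defending against adversary with freedom in attack timing, location, and duration.
arXiv:2410.15600.

\end{thebibliography}

\end{document}
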